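# Network Realized GARCH–Itô Models: A Short Proof of First-Order Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

Song (2026, Theorem 1) shows that a network realized GARCH–Itô model with a fixed template can be estimated from realized volatility as accurately, to first order, as from latent integrated volatility. We give a shorter proof of the whole theorem, including the normal limit and the consistency of the sandwich estimator. The in-fill rates are unchanged and the moment conditions are weaker. An exact identity for the volatility recursion bounds the criterion on the entire parameter space by quantities computed at the true parameter. One inequality then gives the root-$T$ rate, and completing the square gives the limit. The proof needs no uniform law of large numbers, no separate identification or consistency argument, and no first-order condition.

## 1 Introduction

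This paper concerns the cost of replacing integrated volatility by a high-frequency estimate when a volatility network is fitted. The estimate enters the criterion both as the response and as the input of a recursive filter. The criterion is not convex, so its global minimizer has to be located before the effect of the replacement can be measured.

The realized GARCH literature drives daily volatility recursions with high-frequency measures (Hansen et al., 2012). Song et al. (2021) and Kim (2024) give continuous-time versions and their quasi-likelihood theory. Song (2026) adds a directed network. Theorem 1 of that paper states that, for a fixed template, the feasible and latent estimators differ by $o_p(T^{-1/2})$. With $T$ days and $m$ returns per day, it requires $T=o(m^2)$, or $T=o(m)$ under microstructure noise.

Song's proof, the only one we know of, follows the general theory of extremum estimators (Newey and McFadden, 1994). It identifies the population minimizer from a rank condition and controls the proxy error uniformly in the parameter. A uniform law of large numbers gives consistency. A second uniform law, for the Hessian, justifies expanding the first-order conditions. A third is invoked for the sandwich estimator.

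The least-squares literature offers a more direct route, which starts by comparing the criterion at the estimate with its value at the truth (Wu, 1981). Stamouli et al. (2024) obtain finite-sample rates for ARMA models in this way. They assume sub-Gaussian noise, bounded derivatives, and quadratic growth of the prediction error in the parameter error. Once a root-$T$ rate is available, a limit law follows by completing the square (Pollard, 1984, Chapter VII).

Our contribution is to show that the network recursion itself supplies the bounds this route needs. They hold path by path and on the whole parameter space (Proposition 1). They come from an exact identity of the kind that Kreiss (1987) used for ARMA residuals. Every probabilistic estimate can then be made at the true parameter, and the only limit theorems required are the ergodic theorem and the martingale central limit theorem. The latent estimator is the case of zero measurement error, so one argument covers both estimators. We take two elementary calculations from Song (2026) and prove them again here: the bound on trimming, and the conditional variance bound for the filtered measurement error.

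Section 2 sets out the model, Section 3 states the results, and Section 4 concludes. The appendix contains all proofs.

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector or array. For sequences $a=(a_1,\dots,a_T)$ and $b=(b_1,\dots,b_T)$ of vectors or matrices with $N$ rows, put
$$
\langle a,b\rangle=\frac1T\sum_{t=1}^Ta_t^\top b_t,\qquad
\|a\|^2=\frac1T\sum_{t=1}^T|a_t|^2,\qquad
\|a\|_\infty=\max_{t\le T}|a_t|.
$$
Then $|\langle a,b\rangle|\le\|a\|\|b\|$. The lag operator $La=(0,a_1,\dots,a_{T-1})$ increases neither norm. Limits are taken as $T\to\infty$ with $m=m_T\to\infty$, and $C$ denotes a constant free of $T$.

## 2 Model Setup

There are $N$ assets, with $N$ fixed. Asset $i$ has integrated volatility $IV_{i,t}=\int_{t-1}^t\sigma_{i,s}^2\,ds$ on day $t$, and $z_t=(\log IV_{i,t})_{i\le N}$. Fix an $N\times N$ template $W$. For $\theta=(\omega^\top,\gamma,\beta,\rho)^\top\in\mathbb R^{N+3}$, put $K(\theta)=\beta I_N+\rho W$. The network recursion and its stationary solution are
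$$
q_t(\theta)=\omega+\gamma q_{t-1}(\theta)+K(\theta)z_{t-1}
=\sum_{k\ge0}\gamma^k\{\omega+K(\theta)z_{t-1-k}\}. \tag{1}
$$
The parameter space $\Theta$ is compact, and $|\gamma|\le\bar\gamma$ on $\Theta$ for some $\bar\gamma\in(0,1)$. Set $\kappa=(1-\bar\gamma)^{-1}$.

The template is correctly specified. That is, $z_t$ is adapted to a filtration $(\mathcal F_t)$ and $\mathrm E(z_t\mid\mathcal F_{t-1})=q_t(\theta_0)$ for an interior point $\theta_0$ of $\Theta$. Write
$$
u_t=z_t-q_t(\theta_0),\qquad J_t=\nabla q_t(\theta_0)\in\mathbb R^{N\times(N+3)}.
$$
Our $\theta,\omega,W,u_t$ are denoted $\theta_f,\widetilde\omega,W^\star,\widetilde u_t$ in Song (2026).

## 3 Estimation and Asymptotic Properties

### 3.1 High-frequency proxies

Let $\widehat{IV}_{i,t}$ be an estimate built from $m$ intraday returns, and let $c_T>0$ be a deterministic trimming level. Define
$$
\delta_{i,t}=\widehat{IV}_{i,t}/IV_{i,t}-1,\qquad
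\widehat z_{i,t}=\log(\widehat{IV}_{i,t}\vee c_T),\qquad
\zeta_t=\widehat z_t-z_t.
$$
The error scale is $\varsigma_m=m^{-1/2}$ without microstructure noise and $\varsigma_m=m^{-1/4}$ with it. In both cases the in-fill condition reads $T\varsigma_m^4\to0$.

### 3.2 Quasi-likelihood estimation

The feasible filter is
$$
\widehat q_t(\theta)=\omega+\gamma\widehat q_{t-1}(\theta)+K(\theta)\widehat z_{t-1},\qquad 2\le t\le T. \tag{2}
$$
The starting value $\widehat q_1(\theta)$ may be any random $C^2$ function that, together with its first two derivatives, is bounded on the convex hull of $\Theta$ by some $\Lambda=O_p(1)$. This covers a fixed value assigned on day 0 or day 1. It also covers the stationary value $q_1(\theta)$, for which we may take
$$
\Lambda=C\sum_{k\ge0}(k+1)^2\bar\gamma^k(1+|z_{-k}|). \tag{3}
$$

The latent estimator $\widetilde\theta$ and the feasible estimator $\widehat\theta$ are measurable minimizers over $\Theta$ of
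$$
Q_T(\theta)=\|z-q(\theta)\|^2\qquad\text{and}\qquad
\widehat Q_T(\theta)=\|\widehat z-\widehat q(\theta)\|^2 .
$$
With $e_t=\widehat z_t-\widehat q_t(\widehat\theta)$ and $\Psi_t=\nabla\widehat q_t(\widehat\theta)$, the factors of the sandwich estimator are
$$
\widehat{\mathcal H}=\nabla^2\widehat Q_T(\widehat\theta),\qquad
\widehat{\mathcal V}=\frac4T\sum_{t=1}^T\Psi_t^\top e_te_t^\top\Psi_t .
$$

### 3.3 Identification and asymptotic properties

**Assumption 1.** The sequence $(z_t)_{t\in\mathbb Z}$ is strictly stationary and ergodic, with $\mathrm E|z_t|^2<\infty$ and $\mathrm E|J_t^\top u_t|^2<\infty$. The matrix $\mathcal H=\mathrm E\,\nabla^2Q_T(\theta_0)$ is positive definite.

The variable in (3) is then square integrable. Hence so are $u_t$, $J_t$ and $\nabla^2q_t(\theta_0)$. The last two are $\mathcal F_{t-1}$-measurable and $\mathrm E(u_t\mid\mathcal F_{t-1})=0$, so
$$
\mathcal H=2G,\qquad G=\mathrm E(J_t^\top J_t).
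$$

**Assumption 2.** We have $T\varsigma_m^4\to0$. For some $p>0$, $\sup_{i,t}\mathrm E\,IV_{i,t}^{-p}<\infty$ and $Tc_T^p\to0$. There are a $\sigma$-field $\mathcal G$, for which every $z_t$ is measurable, and a decomposition $\delta_t=b_t+\eta_t$ such that
$$
\sum_{t=1}^T|b_t|^2=o_p(1),\qquad
\mathrm E(|\eta_t|^4\mid\mathcal G)\le C\varsigma_m^4,\qquad
\mathrm E(\eta_s\eta_t^\top\mid\mathcal G)=0\quad(s\ne t).
$$

The first result is deterministic. Put $\widehat u_t=\widehat z_t-\widehat q_t(\theta_0)$ and $\widehat J_t=\nabla\widehat q_t(\theta_0)$, and define
$$
\lambda_T=\frac1{2\kappa}\min_{|w|=1}\|\widehat Jw\|-\frac{\Lambda}{\sqrt T},\qquad
\epsilon_T=\sum_{k\ge1}\bar\gamma^{k-1}|\langle L^k\widehat J,\widehat u\rangle|+\frac{\kappa\Lambda\|\widehat u\|}{\sqrt T}.
$$
Neither quantity depends on $\theta$.

**Proposition 1.** *For $\theta=\theta_0+h\in\Theta$, let $D=\widehat q(\theta)-\widehat q(\theta_0)$ and $r=D-\widehat Jh$. Then*
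$$
\|D\|\ge\lambda_T|h|,\qquad
\|r\|\le\kappa(\Lambda+\|\widehat J\|)|h|^2,\qquad
|\langle r,\widehat u\rangle|\le\epsilon_T|h|^2 .
$$

We will see that $\lambda_T$ has a positive limit and that $\epsilon_T$ tends to zero. The first bound therefore identifies $\theta_0$ globally. The third takes the place of the uniform laws of large numbers.

**Theorem 1.** *Under Assumptions 1 and 2, both $\sqrt T(\widehat\theta-\theta_0)$ and $\sqrt T(\widetilde\theta-\theta_0)$ equal*
$$
G^{-1}\frac1{\sqrt T}\sum_{t=1}^TJ_t^\top u_t+o_p(1). \tag{4}
$$
*Hence $\sqrt T(\widehat\theta-\widetilde\theta)=o_p(1)$, and the common limit law is $\mathcal N(0,\Xi)$, where*
$$
\Xi=\mathcal H^{-1}\mathcal V_0\mathcal H^{-1},\qquad
\mathcal V_0=4\,\mathrm E(J_t^\top u_tu_t^\top J_t).
$$
*Moreover, $\widehat{\mathcal H}^{-1}\widehat{\mathcal V}\widehat{\mathcal H}^{-1}\to_p\Xi$. The same holds with $2\langle\Psi,\Psi\rangle$ in place of $\widehat{\mathcal H}$.*

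**Remark 1.** Theorem 1 contains Theorem 1 of Song (2026), which imposes Assumptions 1, 2, 5 and 6 of that paper and $\mathcal H\succ0$. Song's Assumption 2 and the Hessian condition give our Assumption 1. The other three give the rate and trimming conditions and a decomposition $\delta_t=b_t+\eta_t$. Its bias is uniformly $O_p(\varsigma_m^2)$, so $\sum_t|b_t|^2=O_p(T\varsigma_m^4)=o_p(1)$. Given $\mathcal G$, the $\eta_t$ are independent, centered and sub-Gaussian at scale $\varsigma_m$. Our Assumption 2 follows.

Song states these conditional properties on the event $E_T$ in (A.4) below. If this is read as conditioning on $E_T$, replace $\eta_t$ by $\eta_t\mathbf 1_{E_T}$ and add $\eta_t\mathbf 1_{E_T^c}$ to $b_t$. The change is harmless because $\mathbb P(E_T)\to1$. The only property of $\eta_t$ used below to prove this limit is $\mathrm E|\eta_t|^4\le C\varsigma_m^4$, which Song's Assumption 1 provides without localization.

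**Remark 2.** Several hypotheses of the original theorem are not needed. These are the rank condition, stability of the recursion over $\Theta$ beyond $|\gamma|\le\bar\gamma$, the Hessian envelope, the moments of $z_t$ and the score beyond order two, and the sub-Gaussian tails.

## 4 Conclusion

For a fixed network template, first-order equivalence follows from one identity for the recursion and a comparison of the feasible and latent scores at the true parameter. The in-fill condition has a simple role: it makes the fourth powers of the measurement errors sum to $o_p(1)$. The results of Song (2026) on regularized recovery of an unknown network rest on separate assumptions and are not treated here.

## Appendix A. Proofs for Estimation Results

Suppose that $a_t=\gamma a_{t-1}+f_t$ for $2\le t\le T$, with $|\gamma|\le\bar\gamma$. Iteration and the triangle inequality give
$$
a_t=\gamma^{t-1}a_1+\sum_{k=0}^{t-2}\gamma^kf_{t-k},\qquad
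\|a\|\le\kappa\bigl(T^{-1/2}|a_1|+\|f\|\bigr). \tag{A.1}
$$

### A.1 Proof of Proposition 1

For $t\ge2$, let $X_t=[\,I_N,\ \widehat q_{t-1}(\theta_0),\ \widehat z_{t-1},\ W\widehat z_{t-1}\,]$. Subtracting (2) at $\theta_0$ from (2) at $\theta$ gives $D_t=\gamma D_{t-1}+X_th$. Differentiating (2) at $\theta_0$ gives $\widehat J_t=\gamma_0\widehat J_{t-1}+X_t$. Hence
$$
D_t-\gamma D_{t-1}=\widehat J_th-\gamma_0\widehat J_{t-1}h. \tag{A.2}
$$

First read (A.2) as a recursion for $\widehat Jh$. Then (A.1) gives $\|\widehat Jh\|\le\kappa(T^{-1/2}\Lambda|h|+2\|D\|)$, which implies the first bound.

Next read it as a recursion for $r$:
$$
r_t=\gamma r_{t-1}+(\gamma-\gamma_0)\widehat J_{t-1}h. \tag{A.3}
$$
Taylor's theorem for the starting value gives $|r_1|\le\Lambda|h|^2$. Since $|\gamma-\gamma_0|\le|h|$, the inequality in (A.1) gives the second bound. The formula in (A.1) gives
$$
\langle r,\widehat u\rangle=\frac1T\sum_{t=1}^T\gamma^{t-1}r_1^\top\widehat u_t
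+(\gamma-\gamma_0)\sum_{k\ge1}\gamma^{k-1}h^\top\langle L^k\widehat J,\widehat u\rangle .
$$
The third bound follows because $|\widehat u_t|\le\sqrt T\|\widehat u\|$. ∎

### A.2 Measurement error at the true parameter

Assumptions 1 and 2 hold from now on.

**Lemma 1.** *We have $\|\zeta\|_\infty=o_p(1)$ and $\|\zeta\|=o_p(T^{-1/4})$. If $g$ is a $\mathcal G$-measurable sequence of vectors, possibly depending on $T$, with $\|g\|=O_p(1)$, then $\langle g,\zeta\rangle=o_p(T^{-1/2})$.*

*Proof.* Since $\mathrm E\sum_t|\eta_t|^4\le CT\varsigma_m^4\to0$ and $\sum_t|b_t|^2=o_p(1)$, we have $\sum_t|\delta_t|^4=o_p(1)$. Markov's inequality gives $\mathbb P(\min_{i,t}IV_{i,t}\le2c_T)\le CTc_T^p\to0$. Thus the event
$$
E_T=\Bigl\{\min_{i,t}IV_{i,t}>2c_T,\ \max_{i,t}|\delta_{i,t}|\le\tfrac12\Bigr\} \tag{A.4}
$$
has probability tending to one.

On $E_T$ there is no trimming, so $\zeta_{i,t}=\log(1+\delta_{i,t})$. As $|\log(1+x)-x|\le x^2$ for $|x|\le\frac12$, we get $|\zeta_t|\le2|\delta_t|$ and $|\zeta_t-\eta_t|\le|b_t|+|\delta_t|^2$. Therefore
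$$
\sum_t|\zeta_t|^4=o_p(1),\qquad\sum_t|\zeta_t-\eta_t|^2=o_p(1).
$$
The first sum dominates both $\|\zeta\|_\infty^4$ and $T\|\zeta\|^4$, which proves the first two claims. The second gives $\langle g,\zeta-\eta\rangle=o_p(T^{-1/2})$ by Cauchy–Schwarz. Finally, conditional orthogonality gives
$$
\mathrm E\bigl(T\langle g,\eta\rangle^2\mid\mathcal G\bigr)\le C\varsigma_m^2\|g\|^2=o_p(1).
$$
So $\langle g,\eta\rangle=o_p(T^{-1/2})$ by the conditional Chebyshev inequality. ∎

Every stationary square-integrable sequence $g$, such as $u$ or $J$, satisfies
$$
\|g\|=O_p(1),\qquad\|g\|_\infty=o_p(\sqrt T). \tag{A.5}
$$
The second relation holds because $\mathbb P(\|g\|_\infty>x\sqrt T)\le x^{-2}\mathrm E(|g_1|^2\mathbf 1\{|g_1|>x\sqrt T\})\to0$ for each $x>0$.

Call a sequence *small* if it is a sum $a+v$ with $\|a\|_\infty=o_p(1)$ and $\|v\|=O_p(T^{-1/2})$.

**Lemma 2.**

*(i) The sequences $\widehat u-u$ and $\widehat J-J$ are small, and $\|\widehat u-u\|+\|\widehat J-J\|=o_p(T^{-1/4})$.*

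*(ii) $\langle\widehat J,\widehat u\rangle=\langle J,u\rangle+o_p(T^{-1/2})$.*

*(iii) $\langle\widehat J,\widehat J\rangle\to_pG$ and $\epsilon_T\to_p0$.*

*Proof.* Let $d=\widehat q(\theta_0)-q(\theta_0)$, so that $\widehat u-u=\zeta-d$. By (1) and (2), for $t\ge2$,
$$
\begin{aligned}
d_t&=\gamma_0d_{t-1}+K(\theta_0)\zeta_{t-1},\\
(\widehat J-J)_t&=\gamma_0(\widehat J-J)_{t-1}+[\,0,\ d_{t-1},\ \zeta_{t-1},\ W\zeta_{t-1}\,].
\end{aligned}
$$
Both recursions start from $O_p(1)$ values. Solving them by (A.1) writes $\widehat u-u$, and each column of $\widehat J-J$, in the form
$$
A\zeta+v,\qquad A=\sum_{k\ge0}A_kL^k.
$$
Here the matrices $A_k$ are nonrandom, with $|A_k|\le C(k+1)\bar\gamma^k$. The term $v$ comes from the starting values, and $|v_t|$ is at most $t\bar\gamma^t$ times a single $O_p(1)$ variable. Thus $A$ is bounded in both norms, uniformly in $T$, and $\sum_t|v_t|=O_p(1)$. Part (i) now follows from Lemma 1.

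For (ii), write
$$
\langle\widehat J,\widehat u\rangle-\langle J,u\rangle
=\langle J,\widehat u-u\rangle+\langle\widehat J-J,u\rangle+\langle\widehat J-J,\widehat u-u\rangle .
$$
The last term is $o_p(T^{-1/2})$ by (i). Each entry of the other two has the form $\langle A^*g,\zeta\rangle+\langle g,v\rangle$, where $A^*$ is the adjoint of $A$ and $g$ is $u$ or a column of $J$. The sequence $A^*g$ is $\mathcal G$-measurable with $\|A^*g\|=O_p(1)$, so Lemma 1 gives $\langle A^*g,\zeta\rangle=o_p(T^{-1/2})$. By (A.5),
$$
|\langle g,v\rangle|\le T^{-1}\|g\|_\infty\sum_t|v_t|=o_p(T^{-1/2}).
$$

For (iii), we use only $\|\widehat u-u\|+\|\widehat J-J\|=o_p(1)$. With the ergodic theorem, this gives $\langle\widehat J,\widehat J\rangle\to_pG$ and, for each fixed $k$,
$$
\langle L^k\widehat J,\widehat u\rangle\to_p\mathrm E(J_{t-k}^\top u_t)=0.
$$
The terms of $\epsilon_T$ with $k>n$ sum to at most $\kappa\bar\gamma^n\|\widehat J\|\|\widehat u\|$, and $\|\widehat J\|\|\widehat u\|=O_p(1)$. Let $T\to\infty$ and then $n\to\infty$. ∎

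### A.3 Proof of Theorem 1

It suffices to treat $\widehat\theta$. The latent estimator is the case $\zeta=0$ and $\widehat q_1=q_1$, in which Lemma 1 is trivial.

We use the central limit theorem of Billingsley (1961): if $(\xi_t)$ is a stationary, ergodic, square-integrable sequence of real martingale differences, then $T^{-1/2}\sum_{t\le T}\xi_t\to_d\mathcal N(0,\mathrm E\xi_1^2)$. Put $s=\langle J,u\rangle$. Applying the theorem to each linear combination of the entries of $J_t^\top u_t$ gives
$$
\sqrt T\,s\to_d\mathcal N(0,\mathcal V_0/4). \tag{A.6}
$$
In the notation of Proposition 1, $\widehat Q_T(\theta_0+h)=\|\widehat u-D\|^2$. Hence
$$
\widehat Q_T(\theta_0+h)-\widehat Q_T(\theta_0)
=\|D\|^2-2h^\top\langle\widehat J,\widehat u\rangle-2\langle r,\widehat u\rangle. \tag{A.7}
$$

*Step 1: Rate.* By Lemma 2(iii), $\lambda_T$ converges in probability to a positive constant and $\epsilon_T\to_p0$. At $\widehat h=\widehat\theta-\theta_0$, the left side of (A.7) is at most zero. On the event $\lambda_T>0$, Proposition 1 therefore gives
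$$
(\lambda_T^2-2\epsilon_T)\,|\widehat h|\le2|\langle\widehat J,\widehat u\rangle| .
$$
By Lemma 2(ii) and (A.6), $\widehat h=O_p(T^{-1/2})$.

*Step 2: Limit law.* Let $h=O_p(T^{-1/2})$ be any random vector with $\theta_0+h\in\Theta$. Proposition 1 gives $\|r\|=O_p(T^{-1})$ and $\langle r,\widehat u\rangle=o_p(T^{-1})$. Put $h^\circ=G^{-1}s$. By Lemma 2, the right side of (A.7) equals
$$
h^\top Gh-2h^\top s+o_p(T^{-1})
=(h-h^\circ)^\top G(h-h^\circ)-s^\top G^{-1}s+o_p(T^{-1}).
$$
Since $\theta_0$ is interior, $\theta_0+h^\circ\in\Theta$ with probability tending to one. On that event $\widehat Q_T(\widehat\theta)\le\widehat Q_T(\theta_0+h^\circ)$, so
$$
(\widehat h-h^\circ)^\top G(\widehat h-h^\circ)\le o_p(T^{-1}).
$$
This proves (4). The normal limit follows from (A.6) and $\mathcal H=2G$.

*Step 3: Sandwich estimator.* Take $D$ at $\theta=\widehat\theta$. Then $e-\widehat u=-D$ and $\|D\|\le\|\widehat J\widehat h\|+\|r\|=O_p(T^{-1/2})$. Differentiating (2) at $\widehat\theta$ and at $\theta_0$ gives
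$$
(\Psi-\widehat J)_t=\widehat\gamma(\Psi-\widehat J)_{t-1}+(\widehat\gamma-\gamma_0)\widehat J_{t-1}+[\,0,\ D_{t-1},\ 0,\ 0\,].
$$
The initial value has norm at most $2\Lambda$, so $\|\Psi-\widehat J\|=O_p(T^{-1/2})$ by (A.1). By Lemma 2(i), $e-u$ and $\Psi-J$ are therefore small. In particular, $\|e-u\|+\|\Psi-J\|=o_p(1)$ and $\langle\Psi,\Psi\rangle\to_pG$. Also $\|e-u\|_\infty=O_p(1)$, so $e$ satisfies (A.5).

If $g$ satisfies (A.5) and $a+v$ is small, their termwise product has norm at most $\|g\|\|a\|_\infty+\|g\|_\infty\|v\|=o_p(1)$. Apply this to both terms on the right of
$$
\Psi_t^\top e_t-J_t^\top u_t=(\Psi_t-J_t)^\top e_t+J_t^\top(e_t-u_t).
$$
We obtain $T^{-1}\sum_t|\Psi_t^\top e_t-J_t^\top u_t|^2=o_p(1)$. Cauchy–Schwarz and the ergodic theorem then give $\widehat{\mathcal V}\to_p\mathcal V_0$.

For $\widehat{\mathcal H}$, fix a unit vector $w$ with $\gamma$-coordinate $w_\gamma$. Let $S_t$ be the second derivative of $\widehat q_t$ at $\widehat\theta$ in the direction $w$. Then
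$$
w^\top\widehat{\mathcal H}w=2\|\Psi w\|^2-2\langle S,e\rangle,\qquad
S_t=\widehat\gamma S_{t-1}+2w_\gamma\Psi_{t-1}w,\qquad |S_1|\le\Lambda .
$$
This recursion has the form (A.3). The calculation following (A.3) gives $|\langle S,e\rangle|\le2\epsilon_T'$, where $\epsilon_T'$ is $\epsilon_T$ with $(\Psi,e)$ in place of $(\widehat J,\widehat u)$. The proof of Lemma 2(iii) applies to this pair, so $\epsilon_T'=o_p(1)$. Thus $w^\top\widehat{\mathcal H}w\to_p2w^\top Gw$ for every $w$, and $\widehat{\mathcal H}\to_p\mathcal H$ by symmetry. Both versions of the sandwich estimator therefore converge to $\Xi$. ∎
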